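# Fair PageRank by Reweighting Few Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank can be made fair to groups of vertices by changing the weights of existing edges. The aim is to do so with a small intervention, but existing methods give no guarantee on how their intervention compares with the smallest one.

In this paper, we determine the best such guarantee when the intervention is measured by the number of vertices whose outgoing weights change. Fix the restart probability $\gamma$. If changing $k$ out of $n$ vertices meets a fairness target for $K$ groups, our randomized polynomial-time algorithm meets it *exactly* by changing $O(Kk\log n)$ vertices. Improving the logarithmic factor is NP-hard, already for two groups. For maximizing a group's gain under a budget of $k\ge\ln^2 n$ vertices, we find the sharp approximation threshold, which is $\log_{1/(1-\gamma)}n$. The Frobenius norm, used to measure interventions in earlier work, admits no comparable guarantee. Even when a change of a given norm achieves perfect fairness, it is NP-hard to remove any fixed fraction of the unfairness with a polylogarithmically larger change.

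## 1 Introduction

Link-analysis algorithms determine which people and items in a network are seen. When the vertices belong to social groups, PageRank may give a group much less than its intended share of the total score [1]. A platform can respond by changing the network on which the scores are computed.

**Fairness through small changes.** Wang, Zhou and Gionis [2] propose to reweight existing edges, for instance by reprioritizing users' feeds. Locally fair methods [1, 3] impose a condition on every vertex. Wang et al. ask whether global fairness can be reached with much less modification. They minimize a fairness loss by gradient descent and observe experimentally that the resulting changes are small. The size of the change is not part of their objective, so a basic question remains: *can we efficiently find a fair reweighting that is nearly as small as possible?*

**Measuring the change.** The answer depends on the measure. We prove that it is negative for the Frobenius norm reported in [2]. It is positive for the number of changed rows of the transition matrix, which is the number of users whose feed is altered.

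**Our approach.** Changes at different vertices can be complementary. Sending the walk toward a vertex may be useless unless that vertex is changed too, so the benefit of a set of changes is not submodular. However, once we control the walk at one vertex, we can keep it on a single optimal path. Only the first $O(\log n)$ vertices of that path matter. The problem therefore becomes one of intercepting random walks early enough.

Independent rounding of the interception problem uses $O(k\log n)$ interception points. Each needs its own path, giving $O(k\log^2 n)$ changes. Our main technical contribution is a rounding that needs only $O(k)$ points. It freezes the next step at $O(k\log n)$ other vertices, which funnels the walks into these points. The frozen steps are drawn from the original transition matrix, so the funnels introduce no bias on average.

**Contributions.** For fixed $\gamma$, we prove the following.

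- Exact fairness can be reached with $O(K\log n)$ times the minimum number of changed vertices. If error $\varepsilon$ is tolerated, the factor is $O(K\log(2/\varepsilon))$, independent of $n$ (Theorem 1).
- Under a budget of at least $\ln^2 n$ vertices, a greedy algorithm approximates the best gain of a group within $(1+o(1))\log_{1/(1-\gamma)}n$ (Theorem 2).
- Both problems are NP-hard to approximate within $(1-\varepsilon)\log_{1/(1-\gamma)}n$ (Theorem 3).
- The minimum Frobenius change is NP-hard to approximate within any polylogarithmic factor, even if most of the unfairness may remain (Theorem 4).

All proofs are in the appendices.

## 2 Related work

Tsioutsiouliklis et al. [1] introduced group fairness for PageRank. Later methods add links [4], rewire them [5], or reweight them [2]. They use greedy or gradient steps and have no approximation guarantee for the size of the intervention. Gupta et al. [6] prove hardness for matching target scores with a prescribed number of added edges, and propose heuristics.

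Without a budget, linear functions of PageRank can be optimized in polynomial time through Markov decision processes [7, 8]. In particular, the convexity of the set of attainable PageRank vectors is known [8]. With a budget, a constant-factor approximation is known for adding links into one given vertex [9]. Gillis and Van Dooren [10] minimize the perturbation needed to reach a fully specified stationary vector. Their constraints are linear in the matrix, which is no longer true when only group totals are specified.

We borrow several tools. The submodularity of random-walk interception appears in [11, 12]. Our rounding uses parking on a functional graph [13] and random successors drawn in advance, as in Wilson's algorithm [14]. Our passage from linear objectives to exact targets follows the decomposition method of Carr and Vempala [15]. The lower bounds start from the Label Cover theorem of Dinur and Steurer [16].

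To our knowledge, Theorem 1 is the first approximation guarantee for the smallest intervention that makes PageRank group-fair.

## 3 Problem definition

### 3.1 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ vertices and groups $V_1,\dots,V_K$. A *reweighting* is a row-stochastic matrix supported on $E$. We are given an initial reweighting $P$ and a restart probability $\gamma\in(0,1)$, and we write $\beta=1-\gamma$. All inputs are rational. Asymptotic statements treat $\gamma$ as fixed.

As in [2], restarts are uniform. The PageRank vector $p=p(Q)$ of a reweighting $Q$ solves
$$p^{\mathsf T}=\beta\,p^{\mathsf T}Q+\tfrac{\gamma}{n}\mathbf 1^{\mathsf T}.$$
A *$Q$-walk* $X_0,X_1,\dots$ is the Markov chain with matrix $Q$, without restarts. It starts uniformly unless stated otherwise. Thus $p_i(Q)=\gamma\sum_t\beta^t\Pr[X_t=i]$.

Let $z(Q)\in\mathbb R^K$ list the total scores of the groups. Let $\operatorname{cost}(Q)$ be the number of rows with $Q_i\ne P_i$. We call $Q$ *pure* if every changed row is a unit vector. "With high probability" means with failure probability at most any given $\zeta$, in time that is also polynomial in $\log(1/\zeta)$.

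We use the following form of the known convexity property.

**Proposition 1.** *Given reweightings $Q^1,\dots,Q^s$ and convex coefficients $\lambda_j$, one can compute a reweighting $Q$ with $p(Q)=\sum_j\lambda_jp(Q^j)$. Each row $Q_i$ is a convex combination of the rows $Q^j_i$.*

### 3.2 Fairness with few changes

**Problem 1 (Minimum fair reweighting).** Given a polytope $\Phi$ of acceptable group distributions, described by linear inequalities, minimize $\operatorname{cost}(Q)$ subject to $z(Q)\in\Phi$.

We write $\mathrm{OPT}$ for the minimum. Taking $\Phi=\{\phi\}$ asks for exact $\phi$-fairness. Other choices express quotas or tolerances.

**Problem 2 (Budgeted reweighting).** Given $k$, maximize the gain $z_1(Q)-z_1(P)$ of an under-served group $V_1$ subject to $\operatorname{cost}(Q)\le k$.

## 4 Algorithms

**Theorem 1.** *On every feasible instance of Problem 1, a randomized polynomial-time algorithm finds, with high probability:*

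*(a) a reweighting $Q$ with $z(Q)\in\Phi$ and $\operatorname{cost}(Q)=O(K\log n)\cdot\mathrm{OPT}$;*

*(b) for any $\varepsilon\in(0,1)$, in time also polynomial in $1/\varepsilon$, a reweighting $Q$ with $z(Q)$ within total variation distance $\varepsilon$ of $\Phi$ and $\operatorname{cost}(Q)=O(K\log(2/\varepsilon))\cdot\mathrm{OPT}$.*

The theorem also applies when a target $\phi$ is unattainable and we minimize the fairness loss $L(Q)=\frac1K\|z(Q)-\phi\|_2^2$ of [2].

**Corollary 1.** *In randomized polynomial time one can find a global minimizer of $L$ whose cost is within $O(K\log n)$ of the smallest cost of any global minimizer.*

### 4.1 Linear objectives and regret

Theorem 1 follows from a guarantee for linear objectives.

**Proposition 2.** *Given $r\in\mathbb Q^V$ and $k\ge1$, let $J_k=\max\{r^{\mathsf T}p(Q):\operatorname{cost}(Q)\le k\}$. With high probability, and within the time bounds of Theorem 1, one can find:*

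*(a) a pure $Q$ of cost $O(k\log n)$ with $r^{\mathsf T}p(Q)\ge J_k$;*

*(b) a pure $Q$ of cost $O(k\log(2/\varepsilon))$ with $r^{\mathsf T}p(Q)\ge J_k-\varepsilon(\max_i r_i-\min_i r_i)$.*

To prove it, we first compute by linear programming the solution $y$ of the Bellman equation
$$y_i=\gamma r_i+\beta\max_{(i,j)\in E}y_j.$$
Let $\sigma(i)$ be a maximizing successor of $i$. Put
$$\Delta(i,j)=\beta(y_{\sigma(i)}-y_j)\ge0,\qquad d(i)=\sum_jP_{ij}\Delta(i,j).$$
The *regret* of a walk is $\sum_t\beta^t\Delta(X_t,X_{t+1})$. Steps along $\sigma$ incur no regret. Let $R(Q)$ be the expected regret of a $Q$-walk. Since $\gamma r_i+\beta y_j=y_i-\Delta(i,j)$ on every edge, telescoping gives
$$r^{\mathsf T}p(Q)=\tfrac1n\sum_i y_i-R(Q).\tag{1}$$
Our goal is therefore to match $R^*=\min\{R(Q):\operatorname{cost}(Q)\le k\}$.

For $T\subseteq V$, a *$T$-controlled walk* starts uniformly and moves along edges. At a vertex $i\notin T$, its next step has law $P_i$ conditionally on its past. At vertices of $T$, it may use any randomized rule that depends on its past. Let $R_T$ be the least expected regret of such a walk. By the theory of discounted decision processes [17, Chapter 6], $R_T$ is attained by a pure reweighting that changes only rows in $T$, and linear programming finds it. It remains to choose $T$.

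A small relative error in the regret can be removed with one more row.

**Proposition 3.** *Let $\delta_i$ be the expected regret of a $Q$-walk started at $i$, and let $i$ maximize $\delta_i$. Directing row $i$ entirely to $\sigma(i)$ decreases $R(Q)$ by at least $\gamma\delta_i/n\ge\gamma R(Q)/n$.*

### 4.2 A convex relaxation

Let $H$ consist of $k$ vertices with the largest values of $d$, and let $\bar d=\max_{i\notin H}d(i)$. If $k\ge n$ or $\bar d=0$, zero regret is attainable with $k$ rows directed along $\sigma$. We assume otherwise.

Fix an accuracy $\eta\in(0,1)$ and the horizon
$$h=\lceil\log_{1/\beta}(1/(\gamma\eta))\rceil.$$
For $x\in\mathbb R^V$, the *mass* of $U\subseteq V$ is $x(U)=\sum_{i\in U}x_i$. Define
$$\mathcal X=\{x\in[0,1]^V:\ x_i=1\text{ for }i\in H,\ x(V)\le2k\}.$$
For a $P$-walk, let $D_t=x(\{X_0,\dots,X_t\})$, so that a repeated vertex counts once. The relaxed regret is
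$$\Psi(x)=\mathbb E\sum_{t<h}\beta^t d(X_t)\,(1-D_t)_+ .$$

**Proposition 4.** *We have $R^*\ge\bar d/n$. In time polynomial in the input size and $1/\eta$, one can find with high probability an $x\in\mathcal X$ with $\Psi(x)\le R^*+\eta\bar d$.*

### 4.3 Rounding by parking

For a map $F:V\to V$, an *$F$-path* is a sequence $i,F(i),F^2(i),\dots$ of distinct vertices.

---
**Algorithm 1** `Park`: rounding $x\in\mathcal X$ to a set $T$

1. For each vertex $i$, independently draw a *pointer* $F(i)$ with law $P_i$.
2. Place $\lfloor8hx_i\rfloor$ cars at each vertex $i$. Release the cars one at a time, in a fixed order. A car parks at its current vertex if no car has parked there, and otherwise follows $F$. Discard it if it revisits a vertex. Let $A$ be the final set of occupied vertices.
3. Greedily choose a maximal family of disjoint $F$-paths in $A$, each having mass at least $1/8$, but mass below $1/8$ without its last vertex. Let $C$ be the set of last vertices.
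4. Draw $\lceil8k\ln(4/\gamma)\rceil$ independent vertices with probabilities $x_i/x(V)$. Let $B$ be the set drawn. Call the vertices of $B\cup C$ *gates*.
5. Return $T=A\cup\{\sigma^t(i):i\in B\cup C,\ 0\le t<h\}$.
---

**Proposition 5.** *Algorithm 1 always returns a set with $|T|\le kh(33+8\ln(4/\gamma))$, and*
$$\mathbb E\,R_T\le\Psi(x)+\eta\bar d.$$

**Interpretation.** The cars turn mass into length. A walk that follows pointers and leaves $A$ must have visited many occupied vertices for each unit of mass it collected. A walk that collects much mass without leaving $A$ meets a gate in $C$ or closes a cycle. Hence, within $h$ steps, no walk collects mass $3/4$ without meeting a gate or closing a cycle. The gates in $B$ compensate for the cycles and for the regret incurred at smaller masses.

### 4.4 Budgeted reweighting

For Problem 2, take $r$ to be the indicator of $V_1$ and $\ell=\lceil\log_{1/\beta}(n\ln^2n)\rceil$. Greedily select $\lfloor k/\ell\rfloor$ vertices to maximize
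$$f(S)=\mathbb E\sum_{t\ge0}\beta^td(X_t)\,\mathbf 1\big[S\cap\{X_0,\dots,X_t\}\ne\emptyset\big],\tag{2}$$
where $X$ is a $P$-walk. Return the best reweighting of the rows in $T=\{\sigma^t(i):i\in S,\ 0\le t<\ell\}$.

**Theorem 2.** *For $k\ge\ln^2n$, this deterministic polynomial-time algorithm approximates Problem 2 within $(1+o(1))\log_{1/\beta}n$.*

### 4.5 Extensions

We never assume that $P$ is positive on every edge of $E$. Theorems 1 and 2 therefore also hold when a changed vertex may use new links from a given candidate list.

## 5 Complexity lower bounds

The following results hold for every fixed $\gamma$, with two groups, and with $P$ the simple random walk on an unweighted directed graph without sinks.

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate either of the following within $(1-\varepsilon)\log_{1/\beta}n$:*

*(a) Problem 1 with $\Phi=\{(\frac12,\frac12)\}$;*

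*(b) Problem 2 with $k\ge\ln^2n$.*

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 1(a) is thus optimal up to a constant for every fixed $K\ge2$, and Theorem 2 has the optimal leading constant. At $\gamma=0.15$, the threshold for Problem 2 is about $6.15\ln n$. The hard instances involve inverse-polynomial score differences, in agreement with Theorem 1(b).

For the Frobenius norm, hardness persists at constant score differences.

**Theorem 4.** *Fix $c>0$. Given $P$, a target $\phi$ and a radius $\rho$, it is NP-hard to distinguish between the following cases:*

- *some reweighting $Q$ with $\|Q-P\|_F\le\rho$ has $L(Q)=0$;*
- *every reweighting $Q$ with $\|Q-P\|_F\le\rho\,(\log n)^c$ has $L(Q)\ge(1-o(1))L(P)$.*

*This holds on instances with $L(P)=\beta^{10}-o(1)$.*

The same conclusion holds for the relative change $\|Q-P\|_F/\|P\|_F$ reported in [2].

## 6 Conclusion

For a fixed number of groups, the fewest vertices needed to make PageRank exactly fair can be approximated within a factor $\Theta(\log n)$, and no better. The smallest Frobenius change has no polylogarithmic approximation.

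Our results concern the unrestricted reweighting model, in which an edge may receive weight zero. They do not cover the entrywise bounds or the group-adapted loss of [2]. We have not optimized the constants or the running time in Theorem 1, and we do not know the best dependence on $K$.

## 7 Ethical considerations

A sparse intervention leaves most users unaffected, but may change a few feeds drastically. The same algorithms could also suppress a group's visibility while touching few accounts. Audits should therefore examine group scores as well as the number of changes.

## A Proofs of Propositions 1, 3 and 4

**Proposition 1.** Write $p^j=p(Q^j)$. Set $p=\sum_j\lambda_jp^j$, which is positive, and $Q_i=\sum_j\lambda_jp^j_iQ^j_i/p_i$. Then $p^{\mathsf T}Q=\sum_j\lambda_j(p^j)^{\mathsf T}Q^j$, so $p$ satisfies the PageRank equation of $Q$. ∎

**Proposition 3.** Let $Q'$ be the new matrix and $\delta'$ its vector of expected regrets. Then $\delta'$ is the fixed point of the monotone contraction
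$$(\mathcal Tu)_j=\sum_{j'}Q'_{jj'}\big(\Delta(j,j')+\beta u_{j'}\big).$$
We have $(\mathcal T\delta)_j=\delta_j$ for $j\ne i$, and $(\mathcal T\delta)_i=\beta\delta_{\sigma(i)}\le\beta\delta_i$. In particular $\mathcal T\delta\le\delta$. Iterating gives $\delta'\le\mathcal T\delta\le\delta-\gamma\delta_i\mathbf e_i$. Average over the starting vertex, and note that $\delta_i\ge R(Q)$. ∎

**Proposition 4.** Let $Q^*$ attain $R^*$, and let $S^*$ be its set of changed rows. At least $k+1$ vertices have $d(i)\ge\bar d$, so one of them lies outside $S^*$. The walk starts there with probability $1/n$. Hence $R^*\ge\bar d/n$.

A $Q^*$-walk has the law of a $P$-walk until it first meets $S^*$, and regrets are nonnegative. So the indicator of $S^*\cup H$, which lies in $\mathcal X$, has $\Psi\le R^*$.

For a sampled walk, let $\psi(x)$ be the sum inside the expectation defining $\Psi$. Terms with $X_t\in H$ vanish on $\mathcal X$, so $0\le\psi\le\bar d/\gamma$. Let $M=\lceil8h/(\gamma\eta)\rceil$. Rounding the coordinates of $x$ down to multiples of $1/M$ keeps $x$ in $\mathcal X$ and changes $\psi$ by at most $\eta\bar d/8$.

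Take $O((\gamma\eta)^{-2}(n\log M+\log(1/\zeta)))$ independent walks. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ the empirical mean of $\psi$ is within $\eta\bar d/4$ of $\Psi$ at every grid point. It is then within $\eta\bar d/2$ throughout $\mathcal X$. Minimizing the empirical mean is a linear program, and its solution has $\Psi(x)\le R^*+\eta\bar d$. ∎

## B Proof of Proposition 5

There are at most $16kh$ cars, so $|A|\le16kh$. Disjointness gives $|C|\le16k$, and $|B|\le k+8k\ln(4/\gamma)$. Each gate contributes at most $h$ vertices to $T$. This proves the size bound.

### B.1 Three properties of the construction

**(i)** *Every $F$-path in $A\setminus C$ has mass below $1/4$.*

Consider the part of the path before it first meets the family chosen in step 3. This part has mass below $1/8$, since otherwise its shortest prefix of mass at least $1/8$ could be added to the family. After meeting a member of the family, the path follows that member and ends before its last vertex. This part also has mass below $1/8$.

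**(ii)** *Suppose that $F(U\cap A)\subseteq U$ and that $U\cap A$ contains no cycle of $F$. Then $x(U)\le|U|/(4h)$.*

Cars move only from occupied vertices. A car starting in $U$ therefore stays in $U$ and is never discarded. These cars park at distinct vertices, so $\sum_{i\in U}\lfloor8hx_i\rfloor\le|U|$. Hence $8h\,x(U)\le2|U|$.

**(iii)** *Conditionally on $\mathcal I=(A,F|_A,B)$, the pointers $F(i)$ with $i\notin A$ are independent with laws $P_i$.*

Step 2 reads only pointers of occupied vertices. Changing pointers outside $A$ does not change its execution. Hence each nonempty event $\{A=A_0,\ F|_A=F_0\}$ equals the event $\{F|_{A_0}=F_0\}$. Finally, $B$ is independent of $F$.

With a fixed greedy order in step 3, $\mathcal I$ determines $C$ and $T$. Also $H\subseteq A$, since every vertex of $H$ receives a car.

### B.2 A reference walk

Define a walk $X$ with an independent uniform start, and put $D_t=x(\{X_0,\dots,X_t\})$. Let $t_0$ be the first time with $D_t\ge1/4$, or infinity if there is none. Call a time $t$ *new* if $t\ge t_0$ and $X_t\notin\{X_{t_0},\dots,X_{t-1}\}$. At a new time, set $X_{t+1}=F(X_t)$. At any other time, draw $X_{t+1}$ from $P_{X_t}$ with fresh randomness.

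Each pointer is used at most once. So, unconditionally, $X$ is a $P$-walk, and it is independent of $B$. By (iii), conditionally on $\mathcal I$ it is an $A$-controlled walk.

Let $\tau$ be the first time $t$ at which one of the following occurs:

1. $t=h$;
2. $X_t$ is a gate;
3. for some $s\in[t_0,t)$, the segment $X_s,\dots,X_t$ goes once around a cycle of $F$ contained in $A$.

**Claim.** *If $t<\tau$, then $D_t<3/4$.*

*Proof.* We may assume $t\ge t_0$. Choose the smallest $s\in[t_0,t+1]$ such that every time $q\in[s,t]$ is new and has $X_q\in A$. We split the visited vertices into three parts.

The vertices visited before $t_0$ have mass below $1/4$.

The vertices $X_s,\dots,X_t$ form a possibly empty $F$-path in $A\setminus C$. By (i), they have mass below $1/4$.

It remains to bound the mass of $U=\{X_{t_0},\dots,X_{s-1}\}$. Each $i\in U\cap A$ is visited at a new time $q\le s-1$. Minimality of $s$ excludes $q=s-1$. Hence $q\le s-2$ and $F(i)=X_{q+1}\in U$.

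Suppose $U\cap A$ contained a cycle of $F$. From its first visit to that cycle at or after $t_0$, the walk would follow the pointers all the way around. These new times are all at most $s-2$, so the walk would close the cycle by time $s-1\le t$. This contradicts $t<\tau$.

Thus (ii) applies. Since $|U|\le t+1\le h$, we get $x(U)\le1/4$. Adding the three bounds proves the claim. ∎

### B.3 A controlled walk with small regret

Let $Y$ agree with $X$ up to time $\tau$. If $\tau<h$ and $X_\tau$ is a gate, $Y$ follows $\sigma$ until time $h$. If $\tau<h$ and $X_\tau$ is not a gate, $Y$ repeats the cycle just closed until time $h$. From time $h$ on, $Y$ follows $\sigma$ at vertices of $H$ and $P$ elsewhere.

Conditionally on $\mathcal I$, the walk $Y$ is $T$-controlled. Its expected regret is therefore at least $\mathbb E R_T$. Its steps from time $h$ on contribute at most $\beta^h\bar d/\gamma\le\eta\bar d$ in expectation.

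Following $\sigma$ adds no regret. Repeating a cycle of length $b\ge1$ multiplies the discounted regret of its first traversal by at most $1/(1-\beta^b)\le1/\gamma$. That traversal takes place at times with $D_t\ge1/4$. Define
$$w(D)=\begin{cases}1&D<1/4,\\ 1/\gamma&1/4\le D<3/4,\\ 0&D\ge3/4.\end{cases}$$
By the claim, the regret of $Y$ before time $h$ is at most
$$\sum_{t<h}\beta^t\Delta(X_t,X_{t+1})\,w(D_t)\,\mathbf 1\big[B\cap\{X_0,\dots,X_t\}=\emptyset\big].\tag{3}$$

Since $x(V)\le2k$, the conditional expectation of the indicator given $X$ is at most
$$\exp\!\big(-4D_t\ln(4/\gamma)\big)=(\gamma/4)^{4D_t}.$$
Moreover, $w(D)(\gamma/4)^{4D}\le(1-D)_+$ for all $D\ge0$. On $[0,1/4)$ this follows from $4^{-4D}\le1-D$, which holds by convexity. On $[1/4,3/4)$ the left side is at most $1/4$.

Because $X$ is a $P$-walk, the expectation of (3) is at most
$$\mathbb E\sum_{t<h}\beta^t\Delta(X_t,X_{t+1})(1-D_t)_+=\Psi(x).\qquad∎$$

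## C Proofs of Proposition 2, Theorem 1 and Corollary 1

**Proposition 2.** For $x$ as in Proposition 4, Proposition 5 gives $\mathbb ER_T\le R^*+2\eta\bar d$.

For (a), take $\eta=\gamma/(4n^2)$, so that $h=\lceil2\log_{1/\beta}(2n/\gamma)\rceil$. Since $\bar d\le nR^*$, we have $\mathbb ER_T\le(1+\gamma/(2n))R^*$. Markov's inequality gives
$$\Pr\big[R_T\le(1+\gamma/n)R^*\big]\ge\gamma/(4n).$$
Repeat the rounding $O(n\gamma^{-1}\log(1/\zeta))$ times and keep the best pure reweighting. Then apply Proposition 3 once. The result is pure and has cost at most $kh(34+8\ln(4/\gamma))$. With high probability its regret is at most $(1-\gamma/n)(1+\gamma/n)R^*\le R^*$. Equation (1) finishes the proof.

For (b), constant $r$ is trivial, so rescale $r$ to have minimum $0$ and maximum $1$. Then $y\in[0,1]^V$, $\bar d\le1$ and $R^*\le1$. Take $\eta=\varepsilon/4$. Markov's inequality gives $\Pr[R_T\le R^*+\varepsilon]\ge\varepsilon/4$, and we repeat as before. ∎

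**Theorem 1.** If $z(P)\in\Phi$, return $P$. Otherwise run the following procedure for $k=1,\dots,n$ until it succeeds. Let $\alpha k$ be the cost bound in Proposition 2(a).

Consider the system in the unknown $\theta\in\mathbb R^K$
$$\theta^{\mathsf T}(z(Q)-\omega)\le-1,\tag{4}$$
with one inequality for each pure $Q$ of cost at most $\alpha k$ and each vertex $\omega$ of $\Phi$. Every inequality has polynomial encoding length.

Given $\theta$, set $r_i=\theta_g$ for $i\in V_g$, and obtain $Q$ from Proposition 2(a). Find a vertex $\omega$ of $\Phi$ minimizing $\theta^{\mathsf T}\omega$. If $k\ge\mathrm{OPT}$, then with high probability
$$\theta^{\mathsf T}z(Q)\ge J_k\ge\theta^{\mathsf T}\omega,$$
so we have found a violated inequality. If a call ever fails to give one, we abandon this value of $k$.

The ellipsoid method decides feasibility of such a system with polynomially many separation queries [18, Section 6.4]. For $k=\mathrm{OPT}$, with high probability every query yields a violated inequality, and the method reports infeasibility. The same execution is valid for the subsystem consisting of the inequalities it saw. Hence that subsystem is infeasible too.

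By Farkas' lemma, $0$ is a convex combination of the generated vectors $z(Q^j)-\omega^j$. Their coordinates sum to zero, so they lie in a space of dimension $K-1$. Linear programming finds such a combination with at most $K$ nonzero coefficients $\lambda_j$. Proposition 1 then gives a reweighting $Q$ with
$$z(Q)=\sum_j\lambda_j\omega^j\in\Phi,\qquad\operatorname{cost}(Q)\le K\alpha k.$$
This proves (a).

For (b), use Proposition 2(b), and replace the points $\omega$ in (4) by the points $\omega+\varepsilon(\mathbf e_g-\mathbf e_{g'})$. For a query $\theta$, choose $g$ minimizing and $g'$ maximizing its coordinates. This absorbs the additive error. Every convex combination of the new points is within total variation distance $\varepsilon$ of $\Phi$. ∎

**Corollary 1.** The flows $u_{ij}=p_i(Q)Q_{ij}$ are exactly the nonnegative solutions on $E$ of
$$\sum_ju_{ij}=\gamma/n+\beta\sum_ju_{ji}\qquad(i\in V).$$
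The group scores are linear in $u$. Thus the attainable group distribution nearest to $\phi$, denoted $\phi^\circ$, is unique. Convex quadratic programming computes it exactly in polynomial time [19]. A reweighting minimizes $L$ precisely when $z(Q)=\phi^\circ$. Apply Theorem 1(a) with $\Phi=\{\phi^\circ\}$. ∎

## D Proof of Theorem 2

The function $f$ in (2) is a nonnegative combination of coverage functions, so it is monotone and submodular. The quantity $R(P)-f(S)$ is the expected regret of a $P$-walk before it meets $S$, which is computed by solving a linear system.

Let $g^*$ be the optimal gain. If $Q$ changes only rows in $S$, then $R(Q)\ge R(P)-f(S)$. By (1), $\max_{|S|\le k}f(S)\ge g^*$. After $s=\lfloor k/\ell\rfloor$ steps, the greedy bound [20] gives
$$f(S)\ge(1-e^{-s/k})\,g^*=(1-o(1))\,g^*/\ell.$$

Consider the walk that follows $P$ until it meets $S$, then $\sigma$ for $\ell$ steps, and then $P$ forever. It is $T$-controlled, and $|T|\le k$. Hence
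$$R_T\le R(P)-f(S)+\beta^\ell\max_i\delta_i,$$
where $\delta$ is the vector of expected regrets under $P$. Proposition 3 shows that $\max_i\delta_i\le ng^*/\gamma$. The last term is thus at most $g^*/(\gamma\ln^2n)=o(g^*/\ell)$. The gain is at least $(1-o(1))g^*/\ell$, and $\ell=(1+o(1))\log_{1/\beta}n$. ∎

## E Proof of Theorem 3

### E.1 Label Cover

An instance consists of a bipartite multigraph with edge set $\mathcal E$ of size $m$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma\cup\{\bot\}$. Edge $e$ has left endpoint $u(e)$ and right endpoint $v(e)$. A labeling of the vertices by $\Sigma$ satisfies $e$ if $\pi_e$ maps the label of $u(e)$ to that of $v(e)$. Let $\mathrm{val}$ be the largest fraction of edges satisfied by a labeling.

For every constant $c>0$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\log N)^{-c}$, where $m,|\Sigma|\le N$ [16, Corollary 1.4]. The formulation in [16] permits edge weights. To remove them from an instance with $m_0$ edges, replace an edge of relative weight $w$ by $\lfloor2m_0w\rfloor$ copies. This preserves value $1$ and at most doubles the value and the size. By replicating all edges we may also assume $m\ge N/2$. We assume throughout that $N$ is large.

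A *literal* is a pair in $\mathcal E\times(\Sigma\cup\{\bot\})$. For a left vertex $u$ and $a\in\Sigma$, define a distribution $\mu_{u,a}$ on literals. Choose a uniform edge $e$ at $u$, then a uniform edge $e'$ at $v(e)$, and output $(e',\pi_e(a))$. We use a standard list-decoding argument.

**Lemma 1.** *For every $S\subseteq\mathcal E\times\Sigma$,*
$$q(S):=\frac1m\sum_{e\in\mathcal E}\max_a\mu_{u(e),a}(S)\le2\sqrt{\mathrm{val}\cdot|S|/m}.$$

*Proof.* Label each left vertex by a maximizing $a$. Write $S_{e'}=\{b:(e',b)\in S\}$. Label each right vertex $v$ by choosing a uniform edge $e'$ at $v$ and then a uniform element of $S_{e'}$, using an arbitrary label if this set is empty.

In the experiment defining $q(S)$, both sampled edges are marginally uniform. So for $\lambda>0$, the event $|S_{e'}|>\lambda$ has probability at most $|S|/(m\lambda)$. The expected fraction of satisfied edges is therefore at least $(q(S)-|S|/(m\lambda))/\lambda$. Thus $q(S)\le\lambda\,\mathrm{val}+|S|/(m\lambda)$. Optimize over $\lambda$. ∎

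### E.2 The construction

Choose a constant $\kappa$ with $\kappa/(\kappa+7)>1-\varepsilon$, and put $\ell=\lceil\kappa\log_{1/\beta}N\rceil$. We reduce from distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le\ell^{-6}$. The groups are red ($V_1$) and blue. The red vertices form a directed cycle, whose size is fixed below. The blue *core* has four parts.

- **Dump.** A directed cycle on $\ell^3$ vertices.
- **Literals.** Each literal $(e',b)$ points to all dump vertices. If $b\ne\bot$, it also points to one red vertex.
- **Sources.** Each edge $e_0$ gives $\ell$ sources *of type* $u(e_0)$.
- **Tunnels.** A source of type $u$ has a private tunnel for each $a\in\Sigma$. The tunnel has $\ell$ layers, each containing $\ell^3$ copies of every edge at $u$. The source points to the whole first layer, and each vertex of a layer points to the whole next layer. In the last layer, a copy of $e$ points to the literals $(e',\pi_e(a))$ with $v(e')=v(e)$.

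The core has at most $N^4$ vertices. To each source, attach $\lceil N^5\beta^{-\ell-3}\rceil$ blue *feeders* that point only to it. Let $n_F$ be the number of feeders and $n_B$ the number of blue vertices. Put $\Gamma=n_F\beta^{\ell+3}\ge N^5$. Give the red cycle $n_R=n_B-2\lfloor\Gamma\rfloor$ vertices, which is more than one for large $N$.

We have $n=O(N^{\kappa+7})$. The construction is therefore polynomial, and
$$\ell\ge\tfrac{\kappa}{\kappa+7}\log_{1/\beta}n-O(1).$$

Let $s(Q)$ be the probability that a $Q$-walk from a uniform source reaches red. A walk from a feeder can enter red only at time $\ell+3$, and it then stays there. Hence
$$n\,z_1(Q)=n_R+\Gamma s(Q)+\xi(Q),\qquad0\le\xi(Q)\le N^4,\tag{5}$$
where $\xi$ accounts for walks starting in the core. The target is $n/2=n_R+\lfloor\Gamma\rfloor$. Since $s(P)\le\ell^{-3}$, we have $z_1(P)<1/2$.

Set $k=(\ell+1)m$, which exceeds $\ln^2n$.

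### E.3 Completeness

Suppose a labeling satisfies every edge. Direct each source of type $u$ into its tunnel for the label of $u$. For each edge $e'$, direct the literal carrying the label of $v(e')$ to red. This changes at most $k$ rows and gives $s(Q)=1$.

By (5), the gain is at least $(1-o(1))\Gamma/n$, and $z_1(Q)\ge1/2$. Mixing $Q$ with $P$ by Proposition 1 meets the target exactly without changing further rows. Hence $\mathrm{OPT}\le k$.

### E.4 Soundness

Suppose $\mathrm{val}\le\ell^{-6}$ and $\operatorname{cost}(Q)\le\ell^2m$. Let $S\subseteq\mathcal E\times\Sigma$ be the set of changed literals with a label in $\Sigma$. Lemma 1 gives $q(S)\le2\ell^{-2}$.

Call a source *heavy* if its tunnels contain at least $\ell-1$ changed vertices in total. There are at most $\operatorname{cost}(Q)/(\ell-1)$ heavy sources.

Consider a source of type $u$ that is not heavy, and condition on the walk entering its tunnel for $a$. One of the first $\ell-1$ layers is entirely unchanged, so the walk is uniform on the following layer. From there, couple it with a $P$-walk until they meet a changed vertex.

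The $P$-walk is uniform on each remaining layer. It therefore meets a changed tunnel vertex with probability at most $\ell/\ell^3$, and it reaches a literal with law $\mu_{u,a}$. A literal outside $S$ leads to red with probability at most $\ell^{-3}$. So the $Q$-walk reaches red with probability at most $\mu_{u,a}(S)+2\ell^{-2}$. Averaging over the $\ell m$ sources gives
$$s(Q)\le\frac{\operatorname{cost}(Q)}{(\ell-1)\ell m}+\frac4{\ell^2}.\tag{6}$$

By (5), fairness requires $s(Q)\ge1-2/N$. So every fair reweighting has cost at least $(1-o(1))\ell^2m=(1-o(1))\ell k$. This proves (a).

If $\operatorname{cost}(Q)\le k$, then (5) and (6) bound the gain by $(1+o(1))\Gamma/(\ell n)$. This proves (b). ∎

Part (a) extends to any fixed $K>2$ with the uniform target. Add each further group as an isolated cycle on $n/2$ vertices.

## F Proof of Theorem 4

Put $\Lambda=(\log N)^{c+1}$ and $W=N^4$. We reduce from distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le\Lambda^{-6}$. The graph has a red cycle on $W$ vertices, a blue dump cycle on $NW$ vertices, and the following blue vertices.

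- Each literal $(e',b)$ points to all dump vertices. If $b\ne\bot$, it also points to all red vertices.
- For each edge $e$ and label $a$, a vertex $[e,a]$ points to the literals $(e',\pi_e(a))$ with $v(e')=v(e)$.
- For each left vertex $u$ and label $a$, there are $W$ copies of a vertex $[u,a]$. Each points to all $[e,a]$ with $u(e)=u$.
- For each edge $e_0$, a source points to all copies of $[u(e_0),a]$, for all $a$.
- Each source has $N^7$ feeders that point only to it.

Here $n$ is polynomial in $N$, so $\Lambda\ge(\log n)^c$ for large $N$. Define $n_F$ and $s(Q)$ as before, and set
$$\phi_1=\beta^5n_F/n=\beta^5-o(1),\qquad\phi_2=1-\phi_1,\qquad\rho^2=4m/W.$$
A walk from a feeder can enter red only at time $5$, and only $O(N^6)$ vertices are not feeders. Therefore
$$\phi_1s(Q)\le z_1(Q)\le\phi_1s(Q)+O(1/N).$$
As $s(P)\le1/N$, we get $z_1(P)=o(1)$ and $L(P)=\beta^{10}-o(1)$.

**Completeness.** Take a labeling that satisfies every edge. Make the row of each source uniform on the $W$ copies carrying the label of its left vertex. For each $e'$, take the literal carrying the label of $v(e')$ and make its row uniform on the red vertices. Then $s(Q)=1$.

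In each of these $2m$ rows, the old and new vectors are nonnegative and have squared norm at most $1/W$. Hence $\|Q-P\|_F^2\le4m/W=\rho^2$. Since $z_1(P)<\phi_1\le z_1(Q)$, Proposition 1 gives a reweighting within the same radius whose loss is zero.

**Soundness.** Suppose $\mathrm{val}\le\Lambda^{-6}$ and $\|Q-P\|_F\le\Lambda\rho$. The vertices $[u,a]$ and $[e,a]$ have out-degree at most $m$. By Cauchy–Schwarz, each of their rows changes in $\ell_1$ norm by at most $\sqrt m\,\Lambda\rho\le2\Lambda/N$. So the literal reached from any copy of $[u,a]$ has a law within total variation distance $2\Lambda/N$ of $\mu_{u,a}$.

Again by Cauchy–Schwarz, a literal $i$ leads to red with probability at most $1/N+\sqrt W\,\|Q_i-P_i\|_2$. Let $S\subseteq\mathcal E\times\Sigma$ consist of the literals with $\sqrt W\,\|Q_i-P_i\|_2>1/\Lambda$. Then
$$|S|\le W\Lambda^2(\Lambda\rho)^2=4\Lambda^4m,$$
and Lemma 1 gives $q(S)\le4/\Lambda$. Consequently
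$$s(Q)\le q(S)+\frac{2\Lambda}N+\frac1N+\frac1\Lambda=o(1).$$
Thus $z_1(Q)=o(1)$, and $L(Q)=\beta^{10}-o(1)\ge(1-o(1))L(P)$. ∎
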